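# HARDEST CUBES AND NONPARAMETRIC ESTIMATION OF LINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

A linear map with values in a Hilbert space is to be estimated under squared error loss, over a convex class observed in Gaussian white noise of level $\sigma$. An averaged form of Assouad's hypercube bound is shown to give the minimax risk up to constant factors whenever that risk has the order of $\sigma^{2r}$ times a slowly varying factor and $r>1/2$. The threshold $1/2$ is sharp. When the risk is $\sigma^2$ times a slowly varying factor, the bound gives the exact asymptotic constant. If in this case the class is closed and the target is the whole function, maximum likelihood is asymptotically minimax, although affine estimators can have efficiency zero.

## 1. Introduction

Consider the white noise model

$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad -1/2\le t\le 1/2, \tag{1}$$

in which $f$ belongs to a convex set $\mathcal F\subset L_2$. Let $L$ be a linear map from the span of $\mathcal F$ into a separable real Hilbert space $\mathcal H$. Neither continuity of $L$ nor symmetry or boundedness of $\mathcal F$ is assumed. Thus $Lf$ may be a functional, the function itself, a derivative or the solution of a linear inverse problem. Denote the minimax risk by

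$$R_N^\star(\sigma)=\inf_{\hat L}\sup_{f\in\mathcal F}E\|\hat L-Lf\|^2,$$

and let $R_A^\star(\sigma)$ be the same quantity for affine estimators.

For real-valued $L$ the problem is governed by pairs of functions, through the modulus

$$\omega(\varepsilon)=\sup\{|Lf-Lg|:\ \|f-g\|_2\le\varepsilon,\ f,g\in\mathcal F\}.$$

The work of Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994) shows that both risks lie within constant factors of $\omega^2(\sigma)$. Cai and Low (2003) studied regularly varying moduli. They found that when the exponent is 1, so that the rate is nearly parametric,

$$R_N^\star(\sigma)\sim R_A^\star(\sigma)\sim\omega^2(\sigma). \tag{2}$$

For vector-valued $L$ pairs do not suffice, and their usual replacement is the hypercube of Assouad (1983). A cube is typically built by hand for each problem, and the bound is shown to be tight by exhibiting an estimator. General results have required further structure. Donoho, Liu and MacGibbon (1990) proved that the hardest rectangle is nearly as hard as the full problem when the class is orthosymmetric and quadratically convex. Juditsky and Nemirovski (2018) treated general operators over a family of classes which includes intersections of centered ellipsoids, with the loss of a logarithmic factor. When $L$ is the identity the rate is determined by metric entropy; see Birgé (1983), Yang and Barron (1999) and Neykov (2023). Exact constants are known for particular classes, as in Pinsker (1980), Donoho and Johnstone (1994) and Golubev, Levit and Tsybakov (1996).

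We show that suitable cubes exist for every convex class and every operator, provided that the risk decreases regularly and algebraically faster than $\sigma$. With $\sigma=n^{-1/2}$, this means faster than $n^{-1/2}$. In Section 2 we define a cube modulus $\Omega$, which equals $\omega$ for real-valued $L$, and bound the minimax risk on both sides in terms of it. It follows that

$$R_N^\star(\sigma)\asymp\Omega^2(\sigma)$$

as soon as either side has the order of $\sigma^{2r}$ times a slowly varying factor with $r>1/2$. No logarithm is lost. If either side equals $\sigma^2$ times a slowly varying factor, the ratio of the two sides tends to 1. The formula for the minimax risk in (2) therefore extends to all linear operators. The upper bound is obtained by extracting a cube from a least favorable prior, and for general $L$ it does not supply an explicit estimator.

For the whole function over a closed convex class, an explicit estimator is maximum likelihood. It is rate optimal under entropy conditions [Birgé and Massart (1993)] but not over all convex sets [Chatterjee (2014)]. Kur, Putterman and Rakhlin (2023) showed that its variance never exceeds the minimax rate, and Prasadan and Neykov (2024) gave criteria for its rate optimality. These results hold up to constant factors. We prove that if the minimax risk equals $\sigma^{2r}$ times a slowly varying factor, with $1/2<r\le1$, then the asymptotic minimax efficiency of maximum likelihood is at least

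$$(2r-1)\,r^r(1-r)^{1-r}.$$

In particular it is fully efficient when $r=1$.

Section 3 contains two examples. The first shows that cubes can fail to give the rate for every $0<r\le1/2$. The second shows that the affine part of (2) does not extend to operators.

## 2. Minimax theory

Throughout, $a\sim b$ means that $a/b\to1$, and $a\asymp b$ means that $a/b$ stays bounded away from zero and infinity, as the argument tends to zero. As in Cai and Low (2003), a positive measurable function $\psi$ is called *regular with exponent $r$* if $\psi(C\varepsilon)/\psi(\varepsilon)\to C^r$ for every $C>0$. For such a function and any $p<r$,

$$\sup_{0<\varepsilon\le\sigma}(\sigma/\varepsilon)^p\psi(\varepsilon)\sim\psi(\sigma). \tag{3}$$

See Bingham, Goldie and Teugels (1987), Theorem 1.5.3.

### 2.1. Cube modulus and minimax risk

A *cube* is any family $\{f_\tau:\tau\in\{-1,1\}^m\}$ of members of $\mathcal F$. Its edge $D_if_\tau$ is the value of $f_\tau$ with $\tau_i$ set to $1$, minus its value with $\tau_i$ set to $-1$. Expectations over $\tau$ refer to the uniform distribution.

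**DEFINITION 1.** The cube modulus of $L$ over $\mathcal F$ is

$$\Omega(\varepsilon)=\sup\Big\{\Big(\sum_{i=1}^m\langle e_i,E\,LD_if_\tau\rangle^2\Big)^{1/2}:\ \max_iE\|D_if_\tau\|_2^2\le\varepsilon^2\Big\},$$

where the supremum is over all $m$, all cubes in $\mathcal F$ and all orthonormal $e_1,\dots,e_m\in\mathcal H$.

Edges in a given direction need not be parallel, and their lengths are constrained only in mean square. If $\mathcal H=\mathbb R$ then $m=1$, and so $\Omega=\omega$. Clearly $\Omega$ is nondecreasing. Shrinking a cube toward a point of $\mathcal F$ shows that $\Omega(\varepsilon)/\varepsilon$ is nonincreasing.

**THEOREM 1.** *For $1/2<p<1$ there is a finite constant $C_p$, depending only on $p$, such that for every convex $\mathcal F$, every linear $L$ and every $\sigma>0$,*

$$\sup_{\varepsilon>0}\frac{\sigma^2\,\Omega^2(\varepsilon)}{4\pi^2\sigma^2+\varepsilon^2}\ \le\ R_N^\star(\sigma)\ \le\ C_p\sup_{0<\varepsilon\le\sigma}\Big(\frac\sigma\varepsilon\Big)^{2p}\Omega^2(\varepsilon). \tag{4}$$

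*Moreover $C_p\to1$ as $p\to1$.*

The proof occupies Sections 2.2 and 2.3. Without any regularity assumption, (4) shows that for $1/2<p<1$ the risk is $O(\sigma^{2p})$ if and only if $\Omega(\varepsilon)=O(\varepsilon^p)$. For regular rates it gives more.

**THEOREM 2.** *Let $\mathcal F$ be convex, let $L$ be linear and let $\psi$ be regular with exponent $r$.*

(i) *If $1/2<r\le1$, then $R_N^\star\asymp\psi^2$ if and only if $\Omega\asymp\psi$.*

(ii) *If $r=1$, then $R_N^\star\sim\psi^2$ if and only if $\Omega\sim\psi$.*

**PROOF.** Fix $p\in(1/2,r)$. The first inequality in (4) says that for all $M>0$,

$$\Omega^2(M\sigma)\le(4\pi^2+M^2)R_N^\star(\sigma). \tag{5}$$

If $\Omega\asymp\psi$, then (3), (4) and (5) give $R_N^\star\asymp\psi^2$. If $r=1$ and $\Omega\sim\psi$, they place all limit points of $R_N^\star/\psi^2$ between $M^2/(4\pi^2+M^2)$ and $C_p$. Letting $M\to\infty$ and $p\to1$ gives $R_N^\star\sim\psi^2$.

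Conversely, suppose that $R_N^\star\asymp\psi^2$. By (5), $\Omega\le c\psi$ near zero for some $c$. Fix $0<\eta<1$ and split the supremum on the right of (4) at $\varepsilon=\eta\sigma$. Use the monotonicity of $\Omega(\varepsilon)/\varepsilon$ above this point and (3) below it. This gives

$$\big(R_N^\star(\sigma)/C_p\big)^{1/2}\le\max\big\{\Omega(\eta\sigma)/\eta,\ c\,\eta^{r-p}\psi(\sigma)(1+o(1))\big\}.$$

If $\eta$ is small enough, the second term of the maximum is eventually smaller than the left side. Since $\psi(\eta\sigma)\sim\eta^r\psi(\sigma)$, we obtain

$$\liminf\frac{\Omega}{\psi}\ \ge\ \eta^{1-r}C_p^{-1/2}\liminf\frac{(R_N^\star)^{1/2}}{\psi}. \tag{6}$$

This completes (i). If $r=1$ and $R_N^\star\sim\psi^2$, then (5) and (6) place all limit points of $\Omega^2/\psi^2$ between $1/C_p$ and $1+4\pi^2/M^2$. This completes (ii). □

### 2.2. The lower bound

The lower bound is Assouad's argument in the form of a van Trees inequality [Gill and Levit (1995)]. We keep bias and variance apart, as Low (1995) did for functionals. For an estimator with finite risk at each $f\in\mathcal F$, write

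$$B=\sup_{\mathcal F}\|E\hat L-Lf\|,\qquad V=\sup_{\mathcal F}E\|\hat L-E\hat L\|^2.$$

**LEMMA 1.** *The first inequality in (4) holds. In addition, for every such estimator and every $\varepsilon>0$,*

$$\Omega(\varepsilon)\le2\pi B+(\varepsilon/\sigma)V^{1/2}. \tag{7}$$

**PROOF.** Take a cube and an orthonormal system as in Definition 1, and put $\Delta_i=\langle e_i,E\,LD_if_\tau\rangle$. For $t\in[-1,1]^m$ let

$$h(t)=\sum_\tau f_\tau\prod_{j=1}^m\frac{1+t_j\tau_j}{2}\in\mathcal F.$$

Give the $t_j$ independent priors with density $\cos^2(\pi t/2)$. This density vanishes at $\pm1$ and has Fisher information $\pi^2$.

Given $t$, the vector $2\partial_ih(t)$ is the mean of $D_if_\tau$ when the $\tau_j$ are independent with means $t_j$. Unconditionally such a $\tau$ is uniform. Hence, by Jensen's inequality for the second relation,

$$E\,\partial_i\langle e_i,Lh(t)\rangle=\Delta_i/2,\qquad E\|\partial_ih(t)\|_2^2\le\varepsilon^2/4.$$

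Let $m_i(t)$, $b_i(t)$ and $v_i(t)$ be the mean, bias and variance of $\langle e_i,\hat L\rangle$ at $h(t)$. The information inequality gives $|\partial_im_i|\le v_i^{1/2}\|\partial_ih\|_2/\sigma$. Integration by parts gives $|E\,\partial_ib_i|\le\pi(Eb_i^2)^{1/2}$. Since $\langle e_i,Lh\rangle=m_i-b_i$,

$$|\Delta_i|\le2\pi(Eb_i^2)^{1/2}+(\varepsilon/\sigma)(Ev_i)^{1/2}.$$

By Minkowski's inequality,

$$\Big(\sum\Delta_i^2\Big)^{1/2}\le2\pi\Big(E\sum b_i^2\Big)^{1/2}+\frac\varepsilon\sigma\Big(E\sum v_i\Big)^{1/2}.$$

The $e_i$ are orthonormal, so this proves (7). Also $E\sum(b_i^2+v_i)$ is at most the maximum risk, and the Cauchy–Schwarz inequality gives the first part of (4). □

**REMARK 1.** Only the information inequality was used. If $\mathcal F$ consists of densities bounded below by $c>0$, the lemma holds for a sample of size $n$ with $\sigma^2=c/n$. A white noise rate covered by Theorem 2(i) is therefore also a lower bound for the corresponding sampling problem. Asymptotic equivalence of the two experiments is not needed.

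### 2.3. Cubes from least favorable priors

Let $K$ range over the polytopes in $\mathcal F$, that is, the convex hulls of its finite subsets. Write $R_K$ for the minimax risk over $K$. Then

$$R_N^\star(\sigma)=\sup_KR_K(\sigma). \tag{8}$$

To see this, let $c$ exceed the right side and fix $f_0\in\mathcal F$. For $f\in\mathcal F$, the estimators with risk at most $c$ at both $f_0$ and $f$ form a bounded convex subset of $L_2(P_{f_0};\mathcal H)$. This set is closed by Fatou's lemma, because $P_f$ and $P_{f_0}$ are equivalent, and so it is weakly compact. Any finitely many of these sets intersect. Hence all of them do, which proves (8).

Fix a polytope $K$ and identify its span with $\mathbb R^n$. By sufficiency, at noise level $s$ we observe $y=f+sZ$ with $Z\sim N(0,I_n)$. Estimators may be taken to have values in the compact set $LK$. Let $b(s,\mu)$ be the Bayes risk of a prior $\mu$ on $K$. The minimax theorem [Le Cam (1986), Chapter 2] gives $R_K(s)=\sup_\mu b(s,\mu)$.

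We use the following standard facts. A square integrable vector-valued function of $Z$ has an orthogonal Hermite expansion $g=\sum_{d\ge0}g_d$, with $g_d$ of degree $d$. For $0\le\rho\le1$,

$$Q_\rho g(z):=Eg\big(\rho z+(1-\rho^2)^{1/2}Z\big)=\sum_d\rho^dg_d(z).$$

If $g$ is Lipschitz then, with $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,

$$E\|\nabla g\|_{HS}^2=\sum_dd\,E\|g_d\|^2\ \ge\ E\|g-Eg\|^2. \tag{9}$$

The inequality in (9) is the Gaussian Poincaré inequality.

Now fix $s$ and $\mu$ with $b=b(s,\mu)>0$. Let $\bar f$ be the prior mean and $\delta(y)$ the posterior mean of $f$. Average the Bayes error over the prior, holding the noise fixed:

$$g(z)=\int\{\delta(f+sz)-f\}\,\mu(df).$$

This function has three properties.

(a) By convexity, $\bar f+g(z)\in K$ for every $z$. Also $Eg(Z)=0$.

(b) The Jacobian of $g$ is bounded and symmetric, because $\nabla\delta(y)=s^{-2}\operatorname{Cov}(f\mid y)$.

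(c) For every unit vector $u$, $E\langle u,g(Z)\rangle^2\le s^2$. This follows from Jensen's inequality, since $\langle u,\delta(y)\rangle$ has no larger Bayes risk for $\langle u,f\rangle$ than $\langle u,y\rangle$ has.

Put $S_d=E\|Lg_d(Z)\|^2$. Jensen's inequality also gives $\sum_{d\ge1}S_d\le b$. The term $S_1$ is the part of the Bayes risk explained by a fixed linear function of the noise.

The next lemma shows that if $S_1$ is small, an average of independent draws from $\mu$ is hard to estimate at a much lower noise level. Adding independent copies is the idea behind the inequality of Stam (1959), although here their noises are correlated. Isolating the linear term by a signed combination of the $Q_\rho$ is a device from Banach space theory; see Pisier (1989), Chapter 2.

**LEMMA 2.** *Let $\rho_1,\dots,\rho_N\in(0,1]$, and let $c_1,\dots,c_N$ be real numbers with $\sum c_j\rho_j=1$. Put*

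$$\lambda=\sum_j\rho_j,\qquad\kappa=\sum_jc_j^2+\sup_{d\ge2}\Big(\sum_jc_j\rho_j^d\Big)^2.$$

*Then*

$$R_K(s/\lambda)\ge\frac{b^2}{\lambda^2(S_1+\kappa b)}.$$

**PROOF.** Take $f_1,\dots,f_N$ with law $\mu$ and standard normal vectors $Z,Z_1',\dots,Z_N'$, all independent. Set

$$F=\lambda^{-1}\sum_j\rho_jf_j\in K,\qquad y=F+(s/\lambda)Z.$$

We bound the Bayes risk for estimating $LF$ from $y$. Define

$$Z_j=\rho_jZ+(1-\rho_j^2)^{1/2}Z_j',\qquad U_j=\delta(f_j+sZ_j)-f_j,\qquad\Psi=\sum_jc_jLU_j.$$

The vector $\xi_j=Z-\rho_jZ_j$ is independent of $Z_j$, and

$$\lambda y=\rho_j(f_j+sZ_j)+\sum_{i\ne j}\rho_if_i+s\xi_j.$$

Thus $y$ is a function of $f_j+sZ_j$, $\xi_j$ and $(f_i)_{i\ne j}$. The last two of these are jointly independent of $(f_j,Z_j)$, so $U_j$ has conditional mean zero given all three. It follows that $LU_j$ is orthogonal to every bounded estimator $\hat L(y)$ and to $Lf_i$ for $i\ne j$. It also follows that $E\langle LU_j,Lf_j\rangle=-E\|LU_j\|^2=-b$. Therefore

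$$E\langle\Psi,\hat L(y)-LF\rangle=\frac b\lambda\sum_jc_j\rho_j=\frac b\lambda. \tag{10}$$

Given $Z$, the $U_j$ are independent with means $Q_{\rho_j}g(Z)$. Hence

$$E\|\Psi\|^2\le b\sum_jc_j^2+\sum_{d\ge1}\Big(\sum_jc_j\rho_j^d\Big)^2S_d\le S_1+\kappa b.$$

The lemma follows on applying the Cauchy–Schwarz inequality to (10). □

If instead $S_1$ is large, the linear term yields a cube.

**LEMMA 3.** *Let $\beta=(8/\pi)^{1/2}$. For $0<\rho\le1/3$,*

$$\Omega\big(\rho(\beta+3\rho)s\big)\ge\rho\big(\beta S_1^{1/2}-2\rho b^{1/2}\big).$$

**PROOF.** We may assume $S_1>0$. Gaussian integration by parts gives $g_1(z)=Az$ with $A=E\nabla g$. By (b), $A$ is symmetric, and then (c) gives $\|Au\|_2\le s$ for unit vectors $u$.

By the singular value decomposition there are an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$ and orthonormal $e_1,\dots,e_m\in\mathcal H$ such that $LAu_i=\alpha_ie_i$ for $i\le m$ and $\sum_{i\le m}\alpha_i^2=S_1$. Define

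$$\tau_i=\operatorname{sign}\langle u_i,Z\rangle\quad(i\le m),\qquad f_\tau=\bar f+E\{Q_\rho g(Z)\mid\tau\}.$$

By (a) this is a cube in $K$. Write $Q_\rho g(z)=\rho Az+w(z)$, where $w=\sum_{d\ge2}\rho^dg_d$, and put $w_\tau=E\{w(Z)\mid\tau\}$. Since $E|\langle u_i,Z\rangle|=\beta/2$,

$$D_if_\tau=\beta\rho Au_i+D_iw_\tau,\qquad D_iw_\tau=2E\{\tau_iw(Z)\mid\tau_j,\ j\ne i\}. \tag{11}$$

We first bound the edges. The last conditional expectation is unchanged if we subtract from $w$ its average over the coordinate $\langle u_i,Z\rangle$. Jensen's inequality and the Poincaré inequality in that coordinate therefore give

$$E\|D_iw_\tau\|_2^2\le4E\|(\nabla w)u_i\|_2^2.$$

The matrix $\nabla w=\rho Q_\rho\nabla g-\rho A$ is symmetric. So $(\nabla w)u_i$ is the gradient of the scalar function $\langle u_i,w\rangle$. By (9) and (c),

$$E\|(\nabla w)u_i\|_2^2=\sum_{d\ge2}d\rho^{2d}E\langle u_i,g_d\rangle^2\le2\rho^4s^2.$$

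Together with (11) this gives $(E\|D_if_\tau\|_2^2)^{1/2}\le\rho(\beta+3\rho)s$.

Next, (11) shows that

$$\langle e_i,E\,LD_if_\tau\rangle=\beta\rho\alpha_i+2\langle e_i,E\{\tau_iLw(Z)\}\rangle.$$

By Bessel's inequality, $\sum_i\|E\{\tau_iLw(Z)\}\|^2\le E\|Lw(Z)\|^2\le\rho^4b$. The triangle inequality in $\mathbb R^m$ completes the proof. □

**PROOF OF THEOREM 1.** Only the upper bound remains. By (8) it suffices to bound $R_K(\sigma)$ for a polytope with $R_K(\sigma)>0$. We compare weighted suprema over scales, in the spirit of Carl (1981). Put

$$M=\sup_{0<s\le\sigma}s^{-2p}R_K(s)=\sup_{0<s\le\sigma}\ \sup_\mu\ s^{-2p}b(s,\mu).$$

The estimator $Ly$ shows that $R_K(s)=O(s^2)$. The Bayes risk is an infimum of continuous functions of $(s,\mu)$, and the priors on $K$ form a weakly compact set. Hence $M$ is finite and attained. Fix a maximizing pair, so that $b=Ms^{2p}$.

For $\lambda\ge1$, maximality gives $R_K(s/\lambda)\le\lambda^{-2p}b$. Lemma 2 then yields

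$$S_1/b\ge\lambda^{-2(1-p)}-\kappa. \tag{12}$$

We now choose the weights. For an integer $q\ge1$, let $\gamma_1,\dots,\gamma_q$ solve the Vandermonde system

$$\sum_{l=1}^q\gamma_l\,l=1,\qquad\sum_{l=1}^q\gamma_l\,l^d=0\quad(2\le d\le q).$$

For an integer $k\ge q$ and each $l\le q$, take $k^{2q+2}$ copies of the pair

$$(\rho,c)=\big(l/k,\ \gamma_lk^{-2q-1}\big).$$

Then $\sum_jc_j\rho_j^d=k\sum_l\gamma_l(l/k)^d$. This equals 1 for $d=1$ and vanishes for $2\le d\le q$. For $d>q$ its absolute value is at most $k^{-q}q^{q+1}\sum|\gamma_l|$. Also $\sum c_j^2=k^{-2q}\sum\gamma_l^2$. Consequently, with $A_q$ depending only on $q$,

$$\kappa\le A_qk^{-2q},\qquad\lambda=\tfrac12q(q+1)k^{2q+1}\ge1.$$

Let $\theta_p\le1$ be the supremum of the right side of (12) over $q$ and $k$. It depends only on $p$, and $S_1\ge\theta_pb$. Since $p>1/2$, some $q$ satisfies $(2q+1)(1-p)<q$. For this $q$ and large $k$ the right side of (12) is positive, so $\theta_p>0$. The choice $q=1$ gives $\theta_p\ge k^{-6(1-p)}-2k^{-2}$ for all $k$, so $\theta_p\to1$ as $p\to1$.

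Finally apply Lemma 3. For $\rho\le1/3$ the number $\varepsilon=\rho(\beta+3\rho)s$ is at most $s\le\sigma$, and

$$\varepsilon^{-2p}\Omega^2(\varepsilon)\ge M\,\frac{\rho^{2-2p}\big(\beta\theta_p^{1/2}-2\rho\big)_+^2}{(\beta+3\rho)^{2p}}.$$

Define $1/C_p$ as the supremum of the last fraction over $0<\rho\le1/3$. It lies in $(0,1]$. Since $R_K(\sigma)\le M\sigma^{2p}$, the upper bound in (4) follows. Letting $p\to1$ for fixed $\rho$, and then $\rho\to0$, shows that $C_p\to1$. □

### 2.4. Efficiency of maximum likelihood

Now let $Lf=f$ and let $\mathcal F$ be closed and convex. Up to a positive factor, the log likelihood is

$$\ell(x)=2\int x\,dY-\|x\|_2^2.$$

In infinite dimensions its maximizer needs a definition. Fix polytopes $K_1\subset K_2\subset\cdots$ whose union is dense in $\mathcal F$, and let $\hat f_k$ maximize $\ell$ over $K_k$. The maximum likelihood estimator $\hat f$ is the almost sure limit of $\hat f_k$ in $L_2$, when this limit exists. If $\ell$ has a version which is continuous on $\mathcal F$, the limit maximizes it.

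Write $R_{ML}(\sigma)$ for the maximum risk of $\hat f$ over $\mathcal F$, and put

$$\chi(p)=(2p-1)p^p(1-p)^{1-p},\qquad\chi(1)=1.$$

**THEOREM 3.** *Let $\mathcal F$ be closed and convex, let $Lf=f$ and let $1/2<p<1$. Whenever the right side below is finite, $\hat f$ exists and*

$$R_{ML}(\sigma)\le\frac1{\chi(p)}\sup_{0<t\le\sigma}\Big(\frac\sigma t\Big)^{2p}R_N^\star(t). \tag{13}$$

*Hence if $(R_N^\star)^{1/2}$ is regular with exponent $r\in(1/2,1]$, then*

$$\liminf_{\sigma\to0}\frac{R_N^\star(\sigma)}{R_{ML}(\sigma)}\ge\chi(r). \tag{14}$$

*In particular, if $r=1$ then $R_{ML}(\sigma)\sim R_N^\star(\sigma)\sim\Omega^2(\sigma)$.*

**PROOF.** Put $M=\sup_{0<t\le\sigma}t^{-2p}R_N^\star(t)$. For a polytope $K\subset\mathcal F$, regarded as a subset of $\mathbb R^n$, let

$$\Phi(s)=\max_{f\in K}E\max_{x\in K}\big\{2s\langle Z,x-f\rangle-\|x-f\|_2^2\big\}.$$

The expression in braces is $\ell(x)-\ell(f)$ when $f$ is true and the noise level is $s$. We first show that

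$$\Phi(\sigma)\le M\sigma^{2p}/\chi(p). \tag{15}$$

The function $\Phi$ is continuous and $0\le\Phi(s)\le ns^2$. Thus $s^{-2p}\Phi(s)$ attains its maximum over $(0,\sigma]$ at some $s$. Let $f$ attain $\Phi(s)$. The inner maximum is attained at the projection $X$ of $f+sZ$ on $K$. Put

$$u=E\langle Z,X\rangle,\qquad v=E\|X-EX\|_2^2.$$

Then $\Phi(s)=2su-E\|X-f\|_2^2\le2su-v$. Taking $EX$ in place of $f$, and $x=X$, gives $\Phi(t)\ge2tu-v$ for every $t$. Therefore

$$\Phi(s)=2su-v,\qquad 2tu-v\le(t/s)^{2p}\Phi(s)\quad(t<s).$$

Subtract, divide by $s-t$ and let $t\uparrow s$. This gives $su\ge p\,\Phi(s)$, and so

$$v\ge(2p-1)\Phi(s). \tag{16}$$

Next use the law of $X$ as a prior at another noise level $t$. Let $T$ be an estimator with values in $K$, with mean $m(x)$ and variance $V(x)$ at $x$. Since $t\nabla m(x)=E\{T(x+tZ)Z^{\mathsf T}\}$, Bessel's inequality gives $t^2\|\nabla m(x)\|_{HS}^2\le V(x)$. The vector $X$ is an $s$-Lipschitz function of $Z$. By (9), the variance of $m(X)$ is therefore at most $(s/t)^2EV(X)$. Hence

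$$v^{1/2}\le\big(E\|m(X)-X\|_2^2\big)^{1/2}+(s/t)\big(EV(X)\big)^{1/2}.$$

Applying the Cauchy–Schwarz inequality and minimizing over $T$, we get

$$v\le(1+s^2/t^2)R_K(t). \tag{17}$$

Take $t=s\{(1-p)/p\}^{1/2}$. Then $t<\sigma$, so $R_K(t)\le Mt^{2p}$. Now (16) and (17) give $s^{-2p}\Phi(s)\le M/\chi(p)$, and (15) follows from the choice of $s$.

It remains to pass to the limit. The projection inequality gives

$$\|\hat f_k-x\|_2^2\le\ell(\hat f_k)-\ell(x),\qquad x\in K_k. \tag{18}$$

The sequence $\ell(\hat f_k)$ is nondecreasing. By (15) and monotone convergence it is almost surely bounded under any $f\in K_1$. The same holds under every $f\in\mathcal F$, since the measures are equivalent. Taking $x=\hat f_j$ with $j<k$ in (18) shows that $(\hat f_k)$ is almost surely Cauchy.

For $f\in\bigcup K_k$, take $x=f$ in (18). Then (15) and Fatou's lemma give $E_f\|\hat f-f\|_2^2\le M\sigma^{2p}/\chi(p)$. If $f_j\to f$ in $L_2$, then $dP_{f_j}/dP_f\to1$ in probability, so a second use of Fatou's lemma extends the bound to all of $\mathcal F$. This proves (13).

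Inequality (14) follows from (3) on letting $p\uparrow r$. The last assertion follows from (14) and Theorem 2. □

**REMARK 2.** Inequality (17) bounds a Bayes risk from below in terms of a Poincaré constant. Bounds of this kind appear in Klartag and Ordentlich (2024). With $t=s$, the argument gives the fixed design variance bound of Kur, Putterman and Rakhlin (2023) with constant 2. The differentiation in the noise level which leads to (16) is related to the identities of Pathak and Zhivotovskiy (2026). We do not claim that $\chi(r)$ is the best constant when $r<1$.

## 3. Examples

In both examples $Lf=f$. For an orthonormal basis $(\varphi_j)$ and positive numbers $a_j\to0$, consider the compact, convex and symmetric class

$$\mathcal F(a)=\Big\{\sum_j\theta_j\varphi_j:\ \sum_j|\theta_j|/a_j\le1\Big\}.$$

Model (1) amounts to observing $y_j=\theta_j+\sigma Z_j$ with independent standard normal $Z_j$. The advantage of thresholding over linear methods on such classes is well known; see Donoho and Johnstone (1994). We shall use the elementary bound

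$$E(|Z_j|-x)_+^2\le e^{-x^2/2},\qquad x\ge0. \tag{19}$$

### 3.1. The case of $r\le1/2$: failure of cubes

The following result shows that neither $p$ in Theorem 1 nor $r$ in Theorem 2 can be taken in $(0,1/2]$.

**THEOREM 4.** *Let $0<\alpha\le1/2$, $r=2\alpha/(2\alpha+1)$ and $a_j=\{\ln(j+2)\}^{-\alpha}$. Then over $\mathcal F(a)$,*

$$R_N^\star(\sigma)\asymp\sigma^{2r},\qquad\Omega^2(\varepsilon)=o(\varepsilon).$$

**PROOF.** Put $x_j=\ln(j+2)$ and $x_*=\sigma^{2r-2}$. Then $x_*^{-2\alpha}=\sigma x_*^{1/2-\alpha}=\sigma^{2r}$.

The $\lfloor e^{x_*}\rfloor-2$ functions $\sigma^r\varphi_j/2$ with $x_j\le x_*$ belong to $\mathcal F(a)$. Their pairwise squared distances are $\sigma^{2r}/2$, and their pairwise Kullback–Leibler divergences are $x_*/4$. Fano's inequality gives $R_N^\star(\sigma)\ge c\sigma^{2r}$ for some $c>0$ and all small $\sigma$.

For the upper bound, soft threshold $y_j$ at

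$$\lambda_j=\sigma^{2r}/a_j+2\sigma x_j^{1/2}.$$

Coordinate $j$ then has variance at most $\sigma^2$ and absolute bias at most $\min(|\theta_j|,\lambda_j)$. Hence

$$B^2\le\sup_ja_j\min(a_j,\lambda_j)=\sup_j\min\big(x_j^{-2\alpha},\ \sigma^{2r}+2\sigma x_j^{1/2-\alpha}\big)\le3\sigma^{2r},$$

as is seen by treating $x_j\ge x_*$ and $x_j<x_*$ separately.

For any $J$, at most $J+a_J^2\sigma^{-2r}$ coordinates satisfy $|\theta_j|>\sigma^{2r}/a_j$. By (19), each of the other coordinates is estimated with variance at most $\sigma^2(j+2)^{-2}$. Thus

$$V\le(J+1)\sigma^2+a_J^2\sigma^{2-2r}.$$

Since $J$ is arbitrary, $V=o(\sigma^{2-2r})$. As $r\le1/2$, the risk is $O(\sigma^{2r})$.

Finally, apply (7) with $\varepsilon=M\sigma^{2r}$ for fixed $M$. It gives $\Omega(M\sigma^{2r})\le(2\pi\sqrt3+o(1))\sigma^r$. Hence $\limsup\Omega^2(\varepsilon)/\varepsilon\le12\pi^2/M$ for every $M$. □

### 3.2. The case of $r=1$: failure of affine estimators

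Fix $1/2<\gamma<1$ and set

$$N(\sigma)=\exp\{(\ln(1/\sigma))^\gamma\},\qquad t_j=\exp\{-(\ln j)^{1/\gamma}\}.$$

The function $N$ is slowly varying and $N(t_j)=j$.

**THEOREM 5.** *Let $a_j=jt_j$. Then over $\mathcal F(a)$,*

$$R_{ML}(\sigma)\sim R_N^\star(\sigma)\sim\Omega^2(\sigma)\sim\sigma^2N(\sigma),\qquad\frac{R_A^\star(\sigma)}{R_N^\star(\sigma)}\to\infty.$$

**PROOF.** The sequence $ja_j$ eventually decreases to zero. So for large $m$ we have $a_j\ge a_m$ when $j\le m$, and $a_j\le(m/j)a_m$ when $j>m$.

Take $m=\lfloor N(\varepsilon)\rfloor$, so that $t_m\ge\varepsilon$. The cube $f_\tau=(\varepsilon/2)\sum_{j\le m}\tau_j\varphi_j$ lies in $\mathcal F(a)$, and thus $\Omega^2(\varepsilon)\ge m\varepsilon^2$. By (5) with $M$ arbitrarily large,

$$R_N^\star(\sigma)\ge\sigma^2N(\sigma)(1+o(1)).$$

For the reverse inequality, let $\theta_j$ be the coefficients of a difference of two members of $\mathcal F(a)$. Then $\sum|\theta_j|/a_j\le2$, and for any $\nu>0$,

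$$\sum_j(2\sigma Z_j\theta_j-\theta_j^2)\le4\nu+\sum_j(\sigma|Z_j|-\nu/a_j)_+^2.$$

By (18), the right side bounds the loss of maximum likelihood over any polytope in the class which contains the true function. So (8) and (19) give

$$R_N^\star(\sigma)\le4\nu+\sigma^2\sum_j\exp\{-\nu^2/(2\sigma^2a_j^2)\}.$$

Fix $0<\eta<1$, and take $m=\lceil N(\eta^2\sigma)\rceil$ and $\nu=\eta m\sigma^2$. Then $t_m\le\eta^2\sigma$, so $\nu/(\sigma a_j)\ge j/(\eta m)$ for $j>m$. The sum is therefore at most $m+2\eta m$, and $R_N^\star(\sigma)\le(1+6\eta)m\sigma^2$. Since $m\sim N(\sigma)$ and $\eta$ is arbitrary, $R_N^\star(\sigma)\sim\sigma^2N(\sigma)$. Theorem 3 gives the other equivalences.

For affine estimators use the uniform prior on the $2m$ functions $\pm a_m\varphi_j$, $j\le m$. Under it the first $m$ coefficients are uncorrelated, with mean zero and variance $mt_m^2$. The average risk of an affine estimator depends only on these moments, so

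$$R_A^\star(\sigma)\ge m\sigma^2\frac{mt_m^2}{mt_m^2+\sigma^2}.$$

Take $m=\lfloor N(\sigma N(\sigma)^{-1/2})\rfloor$. With $x=\ln(1/\sigma)$,

$$\ln\frac m{N(\sigma)}=\big(x+\tfrac12x^\gamma\big)^\gamma-x^\gamma+o(1)\sim\frac\gamma2x^{2\gamma-1}\to\infty.$$

Also $mt_m^2\ge\sigma^2m/N(\sigma)$, which eventually exceeds $\sigma^2$. Hence $R_A^\star(\sigma)\ge m\sigma^2/2$ for small $\sigma$, and $R_A^\star(\sigma)/R_N^\star(\sigma)\to\infty$. □
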